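\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Unit}{\mathbf{1}}
\newcommand{\assumption}[2]{\par\medskip\noindent\textbf{Assumption #1:} \emph{#2}\par\medskip}

\title{Semiparametric Estimation of First-Price Auctions:\\
A Correction and a Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aryal, Gabrielli and Vuong recover pseudo private values by local polynomials, apply GMM to them, and state that the resulting estimator is root-$n$ asymptotically normal. As printed, the statement is false: the variance formula is incorrect, and a boundary bias can dominate the sampling error. We repair the estimator by extrapolating its first step into the tails of the bid distribution. We then give a short proof of root-$n$ asymptotic normality, with the correct variance, for their model and their whole range of bandwidths. No bid is trimmed, and the support may be unknown and vary with the covariate.
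\end{abstract}

\section{Introduction}

Structural work on first-price auctions tries to learn about bidders' values from their bids. Direct methods, such as those of Paarsch (1992) and Laffont, Ossard and Vuong (1995), begin with a parametric law for the values. The indirect method of Guerre, Perrigne and Vuong (2000) (hereafter GPV) begins with the bids, whose distribution and density reveal the value behind each bid.

Aryal, Gabrielli and Vuong (2014) (hereafter AGV) combine the indirect method with moment restrictions. They estimate the distribution and density of bids by local polynomial estimators (LPE), compute pseudo values, and estimate a parameter $\theta_0$ by GMM. Their main result, Proposition 2, says that with $L$ auctions $\sqrt L(\hat\theta-\theta_0)$ tends to a centered normal law with a specified variance.\footnote{We refer throughout to the arXiv version. We have not seen the text of the later journal version and make no claim about it.}

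Our aim is a simple proof of this result, but it cannot be proved as printed, for two reasons. First, the printed variance changes when the moment function is multiplied by a constant, although the estimator does not. Second, the LPE adapts to the boundary of the covariate but not to that of the bids. In Section \ref{s:example} we show that, as a result, $\sqrt L(\hat\theta-\theta_0)$ diverges when the values are uniform and $\theta_0$ is their mean. No change of the variance alone can therefore save the proposition.

What we prove is the proposition for a corrected estimator. We keep AGV's LPEs and GMM criterion. For a bid in either tail, we evaluate the LPEs at a few points further inside the support and extrapolate. The smoothness of the model, the moment bounds and the bandwidths are those of AGV. We make explicit two things that their argument uses without stating: the local design matrices must be invertible in the limit, and the moment function must be regular slightly beyond the support of the values. The difference in the kernel conditions is explained after Assumption A3.

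AGV's argument is the only earlier one we know for this problem. It compares a feasible with an infeasible estimator, symmetrizes a U-statistic containing the random LPE weights, and expands its moments term by term. We condition on the covariates instead. The bids are then independent, and the LPE is a fixed matrix whose rows sum to one and whose interior columns nearly do. The row sums control each pseudo value, and the column sums give the influence function of their average. One argument covers both the distribution and the density. It needs no limit theorem for U-statistics, no empirical process theory for the first step, and no uniform Bahadur representation of the kind in Kong, Linton and Xia (2010).

The ingredients have precedents. Linearizing and then projecting goes back to Hoeffding (1948), Powell, Stock and Stoker (1989) and Newey and McFadden (1994), and our variance is the one suggested by the calculus of Newey (1994). The approximation by continuous functions in Lemma \ref{l:average} is the device of Stone (1977), applied to the transposed weights. Extrapolation and inward translation are known remedies for boundary bias; see Rice (1984), Jones (1993), Hall and Park (2002) and Mynbaev and Martins-Filho (2019). In auctions, Hickman and Hubbard (2015) replace trimming by boundary correction. Pinkse and Schurter (2019) obtain root-$n$ estimators of the mean value and related quantities without covariates, and Gimenes and Guerre (2022) estimate integral functionals by quantile regression. Both papers use first steps different from AGV's.

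Section \ref{s:model} describes the model and the estimators, and Section \ref{s:asymptotic} states the asymptotic results. Section \ref{s:example} contains the counterexample and Section \ref{s:conclusion} concludes. All proofs are in the Appendix.

\section{The Model}\label{s:model}

\subsection{The Symmetric IPV Model}

Auction $\ell=1,\dots,L$ has $I_\ell$ risk neutral bidders, a covariate $X_\ell$ and no binding reserve price. As in AGV's proposition, $X_\ell$ is scalar. Put $Z_\ell=(X_\ell,I_\ell)$. Bidder $p$ has private value $V_{p\ell}$ and submits the symmetric equilibrium bid $B_{p\ell}$. Let $G_0(\cdot|z)$ and $g_0(\cdot|z)$ be the distribution and density of a bid given $z=(x,I)$. GPV show that
\begin{equation}\label{e:gpv}
V_{p\ell}=\xi_0(B_{p\ell},Z_\ell),\qquad
\xi_0(b,z)=b+\frac1{I-1}\,\frac{G_0(b|z)}{g_0(b|z)} .
\end{equation}

\assumption{A1}{The auctions are i.i.d., and $Z_\ell$ has density $f_m(x,I)$. Given $Z_\ell$, the values in auction $\ell$ are i.i.d.\ with distribution $F(\cdot|Z_\ell)$ and density $f(\cdot|Z_\ell)$.}

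\assumption{A2}{$I_\ell$ takes finitely many values, all at least $2$. For each of them, $(V,X)$ has support $\{(v,x):\underline x\le x\le\overline x,\ \underline v(x)\le v\le\overline v(x)\}$, where $\underline x<\overline x$. On their supports, $f$ and $f_m$ are bounded away from zero, and $F$ and $f_m$ have $R+1$ continuous bounded derivatives, where $R>2$.}

Besides (\ref{e:gpv}) we use one fact about auctions, Proposition 1 of GPV. Under A2 and for each $I$, the support of $(B,X)$ is $\{(b,x):\underline x\le x\le\overline x,\ \underline b(z)\le b\le\overline b(z)\}$, and the ends $\underline b<\overline b$ are Lipschitz in $x$. On this set $g_0$ is bounded away from zero and $G_0$ has $R+1$ continuous bounded partial derivatives.

\subsection{The Two Step Estimator}

Fix $I$ and list the bids from auctions with $I$ bidders by a single index $j$, writing $Z_j=(X_j,I)$ for the covariates attached to bid $j$. For a kernel $K$, a bandwidth $h$ and $P(u)=(1,u,\dots,u^{r-1})^T$, the LPE weights are
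\[
w_j(x)=\frac1{Lh}\,e_1^T\hat M(x)^{-1}(PK)\Big(\frac{X_j-x}h\Big),\qquad
\hat M(x)=\frac1{Lh}\sum_j(PP^TK)\Big(\frac{X_j-x}h\Big),
\]
where $e_1=(1,0,\dots,0)^T$. Let $w^G$ and $w^g$ be the weights for $(K,h,r)=(K_G,h_G,R+1)$ and $(K_{1g},h_{1g},R)$. AGV's first step is
\[
\hat G(b|z)=\sum_jw^G_j(x)\Unit(B_j\le b),\qquad
\hat g(b|z)=\sum_jw_j^g(x)\frac1{h_{2g}}K_{2g}\Big(\frac{B_j-b}{h_{2g}}\Big).
\]
Substituting these in (\ref{e:gpv}) gives pseudo values $\hat V_{p\ell}$. The parameter satisfies $\E[m(V,Z;\theta_0)]=0$ for a known vector function $m$. With $\Omega$ positive definite, the second step is
\begin{equation}\label{e:gmm}
\hat\theta\in\arg\min_{\theta\in\Theta}\hat S_L(\theta)^T\Omega\hat S_L(\theta),\qquad
\hat S_L(\theta)=\frac1L\sum_{\ell=1}^L\frac1{I_\ell}\sum_{p=1}^{I_\ell}m(\hat V_{p\ell},Z_\ell;\theta).
\end{equation}

At the ends of the support $g_0$ jumps and $G_0$ has a kink. Our correction avoids smoothing across these points. For a direction $s\in\{-1,0,1\}$ define
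\begin{equation}\label{e:extra}
\hat H^s(b|z)=\sum_{k=1}^rc_k\hat H(b+ks\delta\,|\,z),\qquad c_k=(-1)^{k-1}\binom rk ,
\end{equation}
where $(\hat H,r,\delta)$ is $(\hat G,R+1,\delta_G)$ or $(\hat g,R,\delta_g)$, and $\delta_G,\delta_g>0$ are step lengths. Since $\sum_kc_k=1$, we have $\hat H^0=\hat H$.

The estimated rank of a bid tells us which way is inward. Fix $\tau\in(0,1/2)$, and let $\sigma(u)$ equal $1$ if $u<\tau$, $-1$ if $u>1-\tau$, and $0$ otherwise. The corrected pseudo value is
\[
\hat V^*_{p\ell}=B_{p\ell}+\frac1{I_\ell-1}\,\frac{\hat G^{s}(B_{p\ell}|Z_\ell)}{\hat g^{s}(B_{p\ell}|Z_\ell)}
\qquad\text{with } s=\sigma\big(\hat G(B_{p\ell}|Z_\ell)\big).
\]
It equals $\hat V_{p\ell}$ whenever the estimated rank is in $[\tau,1-\tau]$. Define $\hat S^*_L$ and $\hat\theta^*$ by (\ref{e:gmm}) with $\hat V^*$ in place of $\hat V$. If an expression is undefined in a given sample, the estimator may be set to any point of $\Theta$.

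\assumption{A3}{(i) The three kernels are bounded, even, supported in $[-1,1]$, and integrate to one.
(ii) For $(K,r)=(K_G,R+1)$ and $(K_{1g},R)$, the matrix $M(t)=\int_{-1}^tP(u)P(u)^TK(u)\,du$ is nonsingular for all $t\in[0,1]$.
(iii) $\int u^kK_{2g}(u)\,du=0$ for $1\le k\le R-1$.}

Part (ii) holds for all nonnegative kernels. It gives the boundedness of $\hat M^{-1}$, which AGV use without stating a condition. They also take all three kernels to be smooth and of order $R-1$. We need no smoothness, and need the order only for $K_{2g}$, in the sense of (iii).\footnote{Their proof discards the Taylor terms of orders $1$ to $R-1$, which calls for (iii). If ``order $R-1$'' is read as covering only $k\le R-2$, then (iii) follows by symmetry for even $R$. For odd $R$ it holds after replacing $K_{2g}(u)$ by $\{2^RK_{2g}(2u)-K_{2g}(u)\}/(2^{R-1}-1)$, and this replacement should then be counted as part of the correction.}

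\assumption{A4}{(i) $h_G\to0$ and $Lh_G/\log L\to\infty$.
(ii) $h_{1g},h_{2g}\to0$ and $Lh_{1g}h_{2g}/\log L\to\infty$.
(iii) $\delta_G,\delta_g\to0$, $h_G=o(\delta_G)$ and $h_{1g}+h_{2g}=o(\delta_g)$.}

\section{Asymptotic Properties}\label{s:asymptotic}

A pseudo value can fall outside $[\underline v(x),\overline v(x)]$. We therefore understand the conditions on $m(v,z;\theta)$ below to hold for all $v,v'$ within some fixed positive distance of this interval, and for all $\theta,\theta'\in\Theta$. The functions $K_1,K_3,K_4,K_6$ of $Z$, named as in AGV, have finite means.

\subsection{Consistency}

Let $S_L$ be the average in (\ref{e:gmm}) computed from the true values.

\assumption{A5}{(i) $\Theta$ is a compact subset of a Euclidean space, with $\theta_0$ in its interior.
(ii) $\theta_0$ is the only zero of $\mu(\theta)=\E[m(V,Z;\theta)]$.
(iii) $m$ is continuous in $\theta$, and $\sup_\theta\|S_L(\theta)-\mu(\theta)\|\to0$ almost surely.
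(iv) $\|m(v,z;\theta)-m(v',z;\theta)\|\le K_1(z)|v-v'|$.}

These are AGV's conditions, with continuity in $\theta$ written out.\footnote{AGV print the uniform law in (iii) for $\|m\|$. That version implies ours. Indeed $m^{(t)}=m\min(1,t/\|m\|)$ and its norm are bounded and continuous in $\theta$, so they obey the uniform strong law (Jennrich, 1969). As $\|m-m^{(t)}\|=\|m\|-\|m^{(t)}\|$, we get $\limsup_L\sup_\theta\|S_L-\mu\|\le2\sup_\theta\E[\|m\|-\|m^{(t)}\|]$. The last expectation is continuous in $\theta$, being a uniform limit of continuous functions, so Dini's theorem sends the bound to zero as $t\to\infty$.}

\begin{proposition}\label{p:cons}
Under A1--A5, $\hat\theta^*\to\theta_0$ almost surely.
\end{proposition}

\subsection{Asymptotic Normality}

For the parametric rate the first step must be undersmoothed.

\assumption{A4.AN}{(i) $\sqrt Lh_G^{R+1}\to0$ and $\log L/(\sqrt Lh_G)\to0$.
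(ii) $\sqrt L(h_{1g}^R+h_{2g}^R)\to0$ and $\log L/(\sqrt Lh_{1g}h_{2g})\to0$.
(iii) A4-(iii) holds and $\sqrt L(\delta_G^{R+1}+\delta_g^R)\to0$.}

Parts (i) and (ii) are AGV's, and we do not need their further condition $h_{1g}=h_{2g}$. Part (iii) excludes no bandwidths, because under (i) and (ii) it is satisfied by
\[
\delta_G=\big(h_GL^{-1/(2R+2)}\big)^{1/2},\qquad \delta_g=\big((h_{1g}+h_{2g})L^{-1/(2R)}\big)^{1/2}.
\]

\assumption{A6}{$m$ has derivatives $m_1$ in $v$ and $m_3$ in $\theta$, and
(i) $\|m_3(v,z;\theta)-m_3(v',z;\theta')\|\le K_3(z)|v-v'|+K_4(z)\|\theta-\theta'\|$;
(ii) $C=\E[m_3(V,Z;\theta_0)]$ exists and $C^T\Omega C$ is nonsingular;
(iii) $\|m_1(v,z;\theta_0)-m_1(v',z;\theta_0)\|\le K_6(z)|v-v'|$;
(iv) $m_1(V,Z;\theta_0)$ and $m(V,Z;\theta_0)$ have finite second moments.}

Each of these conditions follows from AGV's assumptions.\footnote{They do not list the second moment of $m$, which their variance presupposes. It follows from their conditional restriction $\E[m(V,Z;\theta_0)|Z]=0$. That restriction gives $\|m(v,z;\theta_0)\|\le\int_{\underline v(x)}^{\overline v(x)}\|m_1(t,z;\theta_0)\|\,dt$ on the support, and $f$ is bounded away from zero.}

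\begin{proposition}\label{p:normal}
Under A1--A3, A4.AN, A5 and A6,
\[
\sqrt L(\hat\theta^*-\theta_0)=\frac1{\sqrt L}\sum_{\ell=1}^L\psi_\ell+o_p(1)\ \stackrel d\longrightarrow\ \mathcal N(0,\Sigma),
\]
where $\Sigma=\mathrm{Var}(\psi_1)$ and
\begin{gather*}
\psi_\ell=-(C^T\Omega C)^{-1}C^T\Omega\,\frac1{I_\ell}\sum_{p=1}^{I_\ell}\big\{m(V_{p\ell},Z_\ell;\theta_0)+\alpha(B_{p\ell},Z_\ell)\big\},\\
\alpha(b,z)=\int_b^{\overline b(z)}a(t,z)\,dt-a(b,z)\frac{G_0(b|z)}{g_0(b|z)},\qquad
a(b,z)=\frac{m_1(\xi_0(b,z),z;\theta_0)}{I-1}.
\end{gather*}
\end{proposition}

The first term of $\alpha$ comes from estimating $G_0$ and the second from estimating $g_0$. The limit does not depend on the kernels, the bandwidths, the steps or $\tau$.

\section{A Counterexample}\label{s:example}

We now show that both the variance and the estimator had to be changed. Let every auction have three bidders, let $X$ be uniform on $[0,1]$, and let the values be uniform on $[0,3/2]$ and independent of $X$. Then $B=2V/3$ is uniform on $[0,1]$. Take $R=3$, $\Theta=[0,3/2]$ and $m(v,z;\theta)=\lambda(v-\theta)$ with $\lambda\neq0$, so that $\theta_0=3/4$. All of AGV's conditions on the model and the moments hold.

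When $I$ is constant, the influence function printed by AGV reduces to
\[
-\frac1I\sum_{p=1}^I\Big\{(C^T\Omega C)^{-1}C^T\Omega\,m+\frac2I\Big(a\frac{G_0}{g_0}-\E\Big[a\frac{G_0}{g_0}\Big]\Big)\Big\},
\]
with the $p$th summand evaluated at bidder $p$. Here its variance is $(3/2-\lambda/3)^2/36$. Since $\hat\theta$ does not depend on $\lambda$, the printed proposition fails whatever kernels are used.

Proposition \ref{p:normal} gives $m+\alpha=\lambda(B-1/2)/2$ and $\Sigma=1/144$. As a check, integrating (\ref{e:gpv}) by parts gives $\theta_0=(\E[B]+\overline b)/2$, and the average of the mean bid and the largest bid also has asymptotic variance $1/144$.

The uncorrected estimator does not even attain the rate. Let $K_G$ and $K_{1g}$ be the triweight kernel $\frac{35}{32}(1-u^2)^3$ on $[-1,1]$. Let $K_{2g}$ be either the same kernel, as in AGV's simulations with $R=3$, or the kernel $\frac{315}{512}(3-11u^2)(1-u^2)^3$ on $[-1,1]$, which satisfies A3-(iii). Put $\mathcal K(t)=\int_{-\infty}^tK_{2g}(u)\,du$.

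\begin{proposition}\label{p:false}
In this example, let the bandwidths satisfy A4.AN-(i),(ii) with $h_{1g}=h_{2g}$; for instance, let all three equal $L^{-1/5}$. Then
\[
\frac{\hat\theta-\theta_0}{h_{2g}}\ \stackrel p\longrightarrow\ \frac12\int_0^1\Big(\frac1{\mathcal K(t)}-1\Big)dt>0 ,
\]
and consequently $\sqrt L(\hat\theta-\theta_0)\to+\infty$ in probability.
\end{proposition}

\section{Conclusions}\label{s:conclusion}

AGV's central claim is that GMM on untrimmed local polynomial pseudo values is asymptotically normal at the parametric rate. It is true once the first step is corrected at the ends of the bid distribution, and it can fail otherwise. After conditioning on the covariates, the proof comes down to the row and column sums of the weight matrix. Our results are asymptotic. Extrapolation makes the pseudo values in the tails noisier, and we have not studied how to choose $\tau$ and the steps in small samples.

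\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}
\textbf{Appendix\\ Proofs of Asymptotic Properties}
\end{center}

We begin with three lemmas, which hold under A1--A4. Fix $I$, and let $i,j$ run over the at most $IL$ bids from auctions with $I$ bidders. Write $\E_Z$ for expectation given the covariates of all auctions. Given these, the bids are independent and the ranks $U_i=G_0(B_i|Z_i)$ are uniform. The letter $\kappa$ denotes a nonrandom constant that may change from line to line. Bounds written $O(\cdot)$ or $o(\cdot)$ hold almost surely for large $L$, uniformly in $i$ and $j$, with nonrandom constants.

The two LPEs are treated together, in the following notation:
\[
\begin{array}{l|cccc}
 & H & (K,h,r,\delta) & Y(y,b) & n\\ \hline
\text{case }G & G_0 & (K_G,h_G,R+1,\delta_G) & \Unit(y\le b) & Lh_G\\
\text{case }g & g_0 & (K_{1g},h_{1g},R,\delta_g) & h_{2g}^{-1}K_{2g}\big((y-b)/h_{2g}\big) & Lh_{1g}h_{2g}
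\end{array}
\]
Put $w_{ij}=w_j(X_i)$ and $Y^s(y,b)=\sum_kc_kY(y,b+ks\delta)$, so that $\hat H^s(B_i|Z_i)=\sum_jw_{ij}Y^s(B_j,B_i)$. Let $\varepsilon$ be the sum over the two cases of $\delta^r+\sqrt{\log L/n}$. By A4, $\varepsilon\to0$.

We use Bernstein's inequality in the following form. Suppose that $n/\log L\to\infty$, that independent centered terms are bounded by $\kappa/n$, and that their variances add up to at most $\kappa/n$. Then for large $L$ their sum exceeds a suitable multiple of $\sqrt{\log L/n}$ in absolute value with probability at most $2L^{-3}$. By the Borel--Cantelli lemma, any $O(L)$ such sums are simultaneously $O(\sqrt{\log L/n})$.

\begin{lemma}[Weights]\label{l:weights}
Almost surely, the weights are well defined for large $L$, and:
\begin{itemize}
\item[(i)] $w_{ij}=O(1/(Lh))$, $w_{ij}=0$ if $|X_i-X_j|>h$, and $\sum_j|w_{ij}|$ and $\sum_i|w_{ij}|$ are $O(1)$;
\item[(ii)] $\sum_jw_{ij}Q(X_j)=Q(X_i)$ for every polynomial $Q$ of degree less than $r$;
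\item[(iii)] $\sum_iw_{ij}=1+o(1)$ if $X_j\in[\underline x+2h,\overline x-2h]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi$ be a bounded function vanishing outside $[-1,1]$. Condition on the auction containing bid $i$, and apply Bernstein's inequality to the other auctions, with $Lh$ in place of $n$. The omitted auction contributes $O(1/(Lh))$, so
\[
\frac1{Lh}\sum_j\pi\Big(\frac{X_j-X_i}h\Big)=I\int\pi(u)f_m(X_i+hu,I)\,du+o(1).
\]
With $\pi=\Unit_{[-1,1]}$, this shows that $O(Lh)$ indices $j$ have $|X_j-X_i|\le h$. With the entries of $PP^TK$, it gives $\hat M(X_i)=If_m(X_i,I)M_i+o(1)$. Here $M_i$ is $M(t)$ or $DM(t)D$ for some $t\in[0,1]$, where $D=\mathrm{diag}(1,-1,1,\dots)$. By A3-(ii) and compactness, $\hat M(X_i)^{-1}=O(1)$, and (i) follows. Part (ii) is the identity $\sum_jw_{ij}P((X_j-X_i)/h)^T=e_1^T$.

In (iii), $M_i=M_j=M(1)$ whenever $|X_i-X_j|\le h$. The function $K^*=e_1^TM(1)^{-1}PK$ is even, because $P(-u)=DP(u)$ and $D$ commutes with $M(1)$. Hence $Lhw_{ij}$ and $Lhw_{ji}$ both equal $K^*((X_j-X_i)/h)/\{If_m(X_j,I)\}+o(1)$. Summing over the $O(Lh)$ relevant $i$ gives $\sum_iw_{ij}=\sum_iw_{ji}+o(1)=1+o(1)$.
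\end{proof}

For $j\ne i$ let $\eta^s_{ij}=Y^s(B_j,B_i)-\E_Z[Y^s(B_j,B_i)|B_i]$. The noise and the mean of the first step are
\[
\zeta_i^s=\sum_{j\ne i}w_{ij}\eta^s_{ij},\qquad \bar H_i^s=\sum_jw_{ij}\int Y^s(y,B_i)g_0(y|Z_j)\,dy .
\]
Call $s=1$ \emph{admissible} for $i$ if $U_i\le1-\tau/2$, call $s=-1$ admissible if $U_i\ge\tau/2$, and call $s=0$ admissible if both inequalities hold. Put $\hat s_i=\sigma(\hat G(B_i|Z_i))$ and $s_i=\sigma(U_i)$.

\begin{lemma}[Individual errors]\label{l:errors}
\leavevmode
\begin{itemize}
\item[(i)] For every $s$, $\hat H^s(B_i|Z_i)=\bar H^s_i+\zeta_i^s+O(1/n)$ and $\zeta^s_i=O(\sqrt{\log L/n})$.
\item[(ii)] If $s$ is admissible for $i$, then $\bar H_i^s=H(B_i|Z_i)+O(\delta^r)$.
\item[(iii)] Almost surely for large $L$, every $\hat s_i$ is admissible, and $\hat s_i=s_i$ unless $U_i$ is within $\kappa\varepsilon$ of $\tau$ or $1-\tau$.
\end{itemize}
\end{lemma}

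\begin{proof}
(i) In both cases $|Y^s|$ and $\int Y^s(y,b)^2g_0(y|z)\,dy$ are at most $\kappa Lh/n$. By Lemma \ref{l:weights}-(i), the terms with $j=i$ are $O(1/n)$, and
\begin{equation}\label{a:var}
|w_{ij}\eta_{ij}^s|\le\frac\kappa n,\qquad \sum_{j\neq i}w_{ij}^2\,\E_Z[(\eta^s_{ij})^2|B_i]\le\frac\kappa n .
\end{equation}
Apply Bernstein's inequality given the covariates and $B_i$.

(ii) Since $g_0$ is bounded, $U_i\le1-\tau/2$ keeps $B_i$ a fixed distance below $\overline b(Z_i)$, and $U_i\ge\tau/2$ keeps it a fixed distance above $\underline b(Z_i)$. So for large $L$ the points $b_k=B_i+ks\delta$, $1\le k\le r$, lie between the two ends and at least $\delta$ from each. The ends are Lipschitz and $h=o(\delta)$. The support therefore contains every $(t,x)$ with $|t-b_k|\le\delta/2$, $|x-X_i|\le h$ and $x\in[\underline x,\overline x]$. For these $t$, a Taylor expansion in $x$ and Lemma \ref{l:weights}-(i),(ii) give
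\[
\sum_jw_{ij}H(t|Z_j)=H(t|Z_i)+O(h^r).
\]
In case $G$, take $t=b_k$. In case $g$, take $t=b_k+uh_{2g}$ and integrate against $K_{2g}(u)$; by A3-(iii) the right side becomes $g_0(b_k|Z_i)+O(h_{2g}^r+h^r)$. In both cases $\bar H^s_i=\sum_kc_kH(b_k|Z_i)+O(\delta^r)$. Finally,
\[
H(B_i|Z_i)-\sum_{k=1}^rc_kH(b_k|Z_i)=\sum_{k=0}^r(-1)^k\binom rkH(B_i+ks\delta|Z_i)=O(\delta^r),
\]
because this is an $r$th difference of a function with bounded $r$th derivative.

(iii) $G_0$ is uniformly continuous on $\mathbb R\times[\underline x,\overline x]$. By (i) and Lemma \ref{l:weights}, $\hat G(B_i|Z_i)=\sum_jw_{ij}G_0(B_i|Z_j)+o(1)=U_i+o(1)$. Once this error is below $\tau/2$, $\hat s_i$ is admissible. If $\hat s_i\ne s_i$, then $\tau$ or $1-\tau$ lies between $U_i$ and $\hat G(B_i|Z_i)$. In that event $s=0$ is admissible, so $\hat G(B_i|Z_i)-U_i=O(\varepsilon)$ by (i) and (ii).
\end{proof}

Write $\Delta_i=\hat H^{\hat s_i}(B_i|Z_i)-H(B_i|Z_i)$. Since $g_0$ is bounded away from zero, Lemma \ref{l:errors} gives
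\begin{gather}
\Delta_i=O(\varepsilon),\qquad \hat V^*_i-V_i=O(\varepsilon),\label{a:unif}\\
\Delta_i=\zeta_i^{s_i}+O(\delta^r+1/n)+O(\varepsilon)\Unit(\hat s_i\ne s_i).\label{a:delta}
\end{gather}

\begin{lemma}[Averaged errors]\label{l:average}
Let $\phi(b,z)$ be a real function that vanishes off the support and satisfies $\E\int\phi(b,Z)^2db<\infty$. Put $\Phi(y,z)=\int_y^\infty\phi(b,z)\,db$ in case $G$, and $\Phi=\phi$ in case $g$. Then
\[
\sum_i\frac{\phi(B_i,Z_i)}{g_0(B_i|Z_i)}\,\zeta_i^{s_i}=\sum_j\big\{\Phi(B_j,Z_j)-\E_Z\Phi(B_j,Z_j)\big\}+o_p(\sqrt L).
\]
\end{lemma}

\begin{proof}
Let $J$ be a bounded interval containing all possible bids, and let $\|\cdot\|_2$ be the norm of $L^2(J)$. We write $\phi(z)$ for $\phi(\cdot,z)$, and similarly for other functions.

The left side is $\sum_{i\ne j}t_{ij}$, where $t_{ij}=w_{ij}\eta_{ij}^{s_i}\phi(B_i,Z_i)/g_0(B_i|Z_i)$ satisfies $\E_Z[t_{ij}|B_i]=0$. The variable $d_{ij}=t_{ij}-\E_Z[t_{ij}|B_j]$ has mean zero given either of its two bids. It is thus conditionally uncorrelated with all the others except $d_{ji}$. By (\ref{a:var}),
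\[
\E_Z\Big(\sum_{i\ne j}d_{ij}\Big)^2\le2\sum_{i\neq j}\E_Zt_{ij}^2\le\frac\kappa n\sum_i\|\phi(Z_i)\|_2^2=o_p(L).
\]
We may therefore replace $t_{ij}$ by $\E_Z[t_{ij}|B_j]=w_{ij}\{\Phi_L(B_j,Z_i)-\E_Z\Phi_L(B_j,Z_i)\}$, where
\[
\Phi_L(y,z)=\sum_{s=-1}^1\int Y^s(y,b)\phi_s(b,z)\,db,\qquad \phi_s=\phi\,\Unit(\sigma(G_0)=s).
\]
The two sums in the lemma then differ by $\sum_j\{\rho_j(B_j)-\E_Z\rho_j(B_j)\}$, where
\[
\rho_j=\sum_{i\ne j}w_{ij}\Phi_L(Z_i)-\Phi(Z_j).
\]
Given the covariates these terms are independent, and $g_0$ is bounded. So it suffices to show that $\sum_j\|\rho_j\|_2^2=o_p(L)$.

First, $\|\Phi_L(z)-\Phi(z)\|_2$ tends to zero and is at most $\kappa\|\phi(z)\|_2$. In case $G$, the Cauchy--Schwarz inequality bounds it by $\kappa\sqrt\delta\,\|\phi(z)\|_2$. In case $g$, the function $\int Y(\cdot,b+ks\delta)\phi_s(b,z)\,db$ is $\phi_s(z)$ convolved with an approximate identity and translated by $ks\delta\to0$. It has norm at most $\kappa\|\phi(z)\|_2$ and tends to $\phi_s(z)$ in $L^2$, and the claim follows from $\sum_kc_k=1$. By dominated convergence and Markov's inequality, $\sum_i\|\Phi_L(Z_i)-\Phi(Z_i)\|_2^2=o_p(L)$.

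Second, by Cauchy--Schwarz and Lemma \ref{l:weights}-(i), any elements $\chi_i$ of $L^2(J)$ satisfy
\begin{equation}\label{a:schur}
\sum_j\Big\|\sum_{i\ne j}w_{ij}\chi_i\Big\|_2^2\le\kappa\sum_{i,j}|w_{ij}|\,\|\chi_i\|_2^2\le\kappa\sum_i\|\chi_i\|_2^2 .
\end{equation}

Third, given $\gamma>0$, choose a continuous map $\Lambda:[\underline x,\overline x]\to L^2(J)$, vanishing near both endpoints, with $\int\|\Phi(x,I)-\Lambda(x)\|_2^2f_m(x,I)\,dx\le\gamma$. Such maps are dense among the square integrable ones. By Lemma \ref{l:weights}-(i),(iii) and uniform continuity,
\[
\Big\|\sum_{i\ne j}w_{ij}\Lambda(X_i)-\Lambda(X_j)\Big\|_2=o(1).
\]
(If $X_j$ is within $2h$ of an endpoint, every term is zero for large $L$.) Now (\ref{a:schur}), with $\chi_i=\Phi_L(Z_i)-\Lambda(X_i)$, yields
\[
\frac1L\sum_j\|\rho_j\|_2^2\le\frac\kappa L\sum_i\Big\{\|\Phi_L(Z_i)-\Phi(Z_i)\|_2^2+\|\Phi(Z_i)-\Lambda(X_i)\|_2^2\Big\}+o(1)\le\kappa\gamma+o_p(1).
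\]
Since $\kappa$ does not depend on $\gamma$, the lemma follows.
\end{proof}

\subsection*{Proof of Proposition \ref{p:cons}}

By (\ref{a:unif}), A5-(iv) and the strong law for $K_1$, $\sup_\theta\|\hat S^*_L(\theta)-S_L(\theta)\|=O(\varepsilon)$. So $\hat S_L^*\to\mu$ uniformly, almost surely, and $\mu$ is continuous. The criterion at $\hat\theta^*$ is at most its value at $\theta_0$, which tends to zero. Hence $\mu(\hat\theta^*)\to0$, and A5-(i),(ii) give $\hat\theta^*\to\theta_0$. \qed

\subsection*{Proof of Proposition \ref{p:normal}}

A4.AN implies A4, and it implies $\delta^r+1/n+\varepsilon^2=o(L^{-1/2})$ in both cases.

\paragraph{Step 1.} We linearize the moments. Put $\phi^G=a$ and $\phi^g=-aG_0/g_0$ on the support, and zero elsewhere. Expand the ratio in (\ref{e:gpv}) and then $m$, using (\ref{a:unif}), A6-(iii) and $\|m_1\|\le K_1$. This gives
\[
m(\hat V_i^*,Z_i;\theta_0)-m(V_i,Z_i;\theta_0)=\frac{\phi^G(B_i,Z_i)\Delta^G_i+\phi^g(B_i,Z_i)\Delta_i^g}{g_0(B_i|Z_i)}+O(\varepsilon^2)\{K_1(Z_i)+K_6(Z_i)\},
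\]
where the superscript of $\Delta_i$ names the case. The coefficients of $\Delta_i^G$ and $\Delta_i^g$ are bounded by $\kappa K_1(Z_i)$. Since $U_i$ is uniform given $Z_i$, Lemma \ref{l:errors}-(iii) and Markov's inequality give $\sum_iK_1(Z_i)\Unit(\hat s_i\ne s_i)=O_p(L\varepsilon)$. Sum the display over $i$. By (\ref{a:delta}), dropping its last term and replacing each $\Delta_i$ by $\zeta_i^{s_i}$ changes the sum by terms of order $O_p(L(\delta^r+1/n+\varepsilon^2))=o_p(\sqrt L)$.

\paragraph{Step 2.} We average the noise. By A6-(iv) and the lower bound on $g_0$, Lemma \ref{l:average} applies to each coordinate of $\phi^G$ and $\phi^g$. The two resulting functions $\Phi$ add up to $\alpha$. By Fubini's theorem,
\[
\E[\alpha(B,Z)|Z]=\int aG_0\,db-\int aG_0\,db=0,
\]
so the centering terms cancel. Dividing by $I\sqrt L$ and adding over the finitely many values of $I$, we obtain
\begin{equation}\label{a:score}
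\sqrt L\,\hat S^*_L(\theta_0)=\frac1{\sqrt L}\sum_{\ell=1}^L\frac1{I_\ell}\sum_{p=1}^{I_\ell}\big\{m(V_{p\ell},Z_\ell;\theta_0)+\alpha(B_{p\ell},Z_\ell)\big\}+o_p(1).
\end{equation}
The summands in $\ell$ are i.i.d.\ and centered, and have finite variance by A6-(iv).

\paragraph{Step 3.} We solve for the estimator. Let $\hat C(\theta)=\partial\hat S^*_L(\theta)/\partial\theta^T$. By A6-(i),(ii), (\ref{a:unif}) and the strong law, $\|\hat C(\theta)-C\|\le o(1)+\kappa\|\theta-\theta_0\|$ uniformly in $\theta$. By Proposition \ref{p:cons}, $\hat\theta^*$ eventually lies in an open ball around $\theta_0$ contained in $\Theta$, and both $\hat C(\hat\theta^*)$ and $\bar C=\int_0^1\hat C(\theta_0+t(\hat\theta^*-\theta_0))\,dt$ tend to $C$. The first-order condition reads
\[
\hat C(\hat\theta^*)^T\Omega\big\{\hat S^*_L(\theta_0)+\bar C(\hat\theta^*-\theta_0)\big\}=0 .
\]
Hence $\sqrt L(\hat\theta^*-\theta_0)=-\{(C^T\Omega C)^{-1}C^T\Omega+o(1)\}\sqrt L\,\hat S_L^*(\theta_0)$. Equation (\ref{a:score}) and the central limit theorem complete the proof. \qed

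\subsection*{Proof of Proposition \ref{p:false}}

Write $h=h_{2g}$. The bandwidth conditions give $\sqrt{\log L/n}=o(L^{-1/4})$ in both cases, and $L^{-1/4}=o(h)$. Apply Lemma \ref{l:errors}-(i) with $s=0$; its proof uses neither A3-(iii) nor the steps. The weights sum to one and the law of the bids does not depend on $x$, so
\[
\hat G(B_i|Z_i)=B_i+o(h),\qquad \hat g(B_i|Z_i)=\bar g(B_i)+o(h),\qquad
\bar g(b)=\mathcal K\Big(\frac{\min(b,1-b)}h\Big).
\]
For either kernel, $\mathcal K$ is unimodal on $[0,1]$ with $\mathcal K(0)=1/2$ and $\mathcal K(1)=1$. Thus $\bar g\ge1/2$, and
\[
\hat V_i=V_i+\frac{B_i}2\Big(\frac1{\bar g(B_i)}-1\Big)+o(h).
\]
Apart from the remainder, these variables are i.i.d.\ and bounded. By Chebyshev's inequality their average is
\[
\theta_0+\frac12\int_0^1b\Big(\frac1{\bar g(b)}-1\Big)db+o_p(h)=\theta_0+\frac h2\int_0^1\Big(\frac1{\mathcal K(t)}-1\Big)dt+o_p(h),
\]
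where the equality uses $\bar g(b)=\bar g(1-b)$. With probability tending to one this average lies in $\Theta$, and it then equals $\hat\theta$. Since $1/\mathcal K-1\ge1-\mathcal K$, the last integral is at least $\int_0^1uK_{2g}(u)\,du$. This equals $35/256$ for the first kernel and $63/1024$ for the second. Finally, $\sqrt Lh\to\infty$. \qed

\end{document}
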